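# The cost of approximating short accepting lassos and small stand-alone strategies

Claude

*Autonomous unpublished manuscript*

Model checkers and synthesis tools should return small certificates. For deterministic generalised Büchi automata over a fixed alphabet, Ehlers showed that the size $n$ of a shortest accepting lasso is NP-hard to approximate within any constant factor, but can be approximated within every exponential function. We determine how running time and approximation quality trade off for this problem. For automata of size $N$, every rational $0<\gamma\le1$ and every $\varepsilon>0$, an accepting lasso of size at most $\max\{n,\varepsilon n^{1+\gamma}\}$ can be found in time $2^{O((\log N)^{1/\gamma})}$. Our main result is that, already over a binary alphabet, the exponent $1/\gamma$ is optimal for every $\gamma<1$, unless 3SAT with $s$ clauses can be solved in time $2^{O(s^{1-\delta})}$ for some $\delta>0$. Under this assumption, the best power of $n$ attainable in polynomial time is the square. We also show that, unless FPT = W[2], smallest stand-alone strategies in safety games with two actions per player cannot be approximated within any exponential function in polynomial time.

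## 1 Introduction

When a finite-state system violates a linear-time specification, a model checker usually reports an accepting lasso of an $\omega$-automaton. Fairness constraints and the standard translations from temporal logic both lead to generalised Büchi acceptance, where the cycle of the lasso has to visit several sets of states. Since a person has to read the lasso, it should be short. In synthesis, the corresponding certificate is a Moore automaton that wins a game, and this automaton should have few states.

Finding a shortest accepting lasso for generalised Büchi acceptance is NP-hard [5]. Ehlers [8, 9] therefore studied how well such certificates can be approximated. In his framework, an algorithm has quality $g$ if it produces a certificate of size at most $g(n)$ whenever one of size $n$ exists. This measure does not refer to the size of the automaton. It suits verification, where state spaces are huge and counterexamples are often short.

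For generalised Büchi lassos over a fixed alphabet, the bounds in [9] are far apart. Every exponential function $g$ is attainable in polynomial time, and no linear one is unless P = NP. It is natural to ask which powers of $n$ are attainable, and at what cost.

### 1.1 Scope of this paper

We answer this question under the assumption that 3SAT needs almost exponential time. Quality $n^2$ is attainable in polynomial time. Quality $n^{3/2}$ takes time about $2^{(\log N)^2}$, quality $n^{4/3}$ takes time about $2^{(\log N)^3}$, and so on. The main contribution is the lower bound. It rests on a reduction from 3SAT to hitting set that has a polynomially large gap and, for satisfiable formulas, a solution with a description of almost linear length.

We then examine the exponential approximation scheme of [9] for witnesses and stand-alone strategies, assuming FPT $\ne$ W[2]. For witnesses, its quality is optimal. For stand-alone strategies in two-player games, the best attainable quality is $n^{\Theta(n)}$. Under this assumption, one entry of Table 1 in [9] has to be corrected.

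Section 2 fixes the notation and Section 3 summarises the results. Sections 4 and 5 contain the lower bounds, and Section 6 gives the matching algorithms.

### 1.2 Related work

The lasso problem contains hitting set, or equivalently set cover. The classical logarithmic hardness of set cover [10] is expressed in terms of the size of the instance, whereas we need bounds in terms of the optimum.

The closest lower bounds are those of Lin and Zheng [13] and of Guruswami and Ren [11] for parameterised set cover. For $m$ sets and a cover of size $k$, the gap in [13] is $\Omega(\log m/(k^2\log\log m))$. This nearly settles the polynomial-time case of our problem, as we record in Corollary 5. Because of the factor $k^2$, it does not give the trade-off, for which the gap must stay almost logarithmic when $k$ is itself a power of the logarithm. Trade-offs between time and ratio are also known for directed Steiner tree [1, 12]. They concern trees, whose branches need not lead back to the root, and ratios that depend on the size of the instance.

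Our reduction combines four known tools:

- Dinur's PCP theorem [6];
- low-degree extensions [2];
- the use of values at random points to select one polynomial from a list, as in local list decoding [16];
- the conversion of a monotone test into hitting constraints by complementing its small rejected sets, called a *local acceptance family* in [13].

On the algorithmic side, the lasso problem is a group version of the asymmetric travelling salesman problem. Relevant algorithms are the recursive greedy method of Chekuri and Pál [4], the polynomial-time method of Fischer and Rohwedder presented in [15], and the polylogarithmic approximation in [17]. Lemma 7 is a simple recursion of this kind, and we claim no novelty for its technique. Balancing exhaustive search against a logarithmic ratio was used for set cover by Nelson [14].

## 2 Preliminaries

We use the models of [9]. Logarithms are binary.

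### 2.1 Automata and games

A *generalised Büchi automaton* $\mathcal A=(Q,\Sigma,\delta,q_0,\mathcal F)$ has a partial transition function $\delta:Q\times\Sigma\rightharpoonup Q$ and a family $\mathcal F\subseteq2^Q$ of acceptance sets. In particular, all automata in this paper are deterministic. The size $N$ of $\mathcal A$ is the total number of states, letters, transitions and acceptance sets. Writing out the acceptance sets changes $\log N$ by only a constant factor.

A *lasso* is a walk from $q_0$ to some state $q$, followed by a non-empty closed walk at $q$. Its size is its total number of transitions. It is *accepting* if the closed walk visits every set in $\mathcal F$.

A *safety game* is played on a finite graph whose edges are labelled by actions. In each round, player 0 chooses an action from $A_0$ and then player 1 chooses one from $A_1$. Each action determines the next position. A player whose action is undefined at the current position loses, and player 0 wins all infinite plays. In *Büchi* and *co-Büchi games*, she wins an infinite play if it visits a given set of positions infinitely often or finitely often, respectively.

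A *stand-alone strategy* is a Moore automaton that reads the actions of player 1 and outputs those of player 0. Its size is its number of states. A *safety automaton* is a safety game in which player 1 has a single action, which is always defined. A *witness* for it is an accepted word $uv^\omega$, and has size $|u|+|v|$.

### 2.2 Approximation quality

Let $g(n)\ge n$. An algorithm *approximates within $g$* if, given an instance and a number $n$, it accepts when there is a certificate of size at most $n$ and rejects when there is none of size at most $g(n)$. Our lower bounds hold for this decision version. Our algorithms also construct a certificate of size at most $g(n)$ when they accept.

A function is *effectively* $o(f(n))$ if, for all large $n$, it is at most $f(n)/h(n)$, where $h$ is some computable, non-decreasing and unbounded function.

### 2.3 Complexity assumptions

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that for no $\delta>0$ can 3SAT with $s$ clauses be decided in deterministic time $2^{O(s^{1-\delta})}$. See [1, Section 2.2] and [12, Hypothesis 1.4]. We do not use the stronger Exponential Time Hypothesis, a refutation of which has recently been announced. As noted in [12], the announced algorithms are compatible with Almost-ETH.

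We need the PCP theorem in the following form.

**Theorem 1** ([6], as stated in [1, Section 2.2]). *There are constants $\eta>0$ and $\Delta$ and a polynomial-time algorithm that maps a 3-CNF formula with $s$ clauses to a 3-CNF formula $\psi$ with $r\le s(\log s)^{O(1)}$ clauses, in which every variable occurs in at most $\Delta$ clauses. If the input is satisfiable, then so is $\psi$. Otherwise, every assignment violates at least $\eta r$ clauses of $\psi$.*

A *hitting set instance* is a non-empty family $\mathcal H$ of non-empty subsets of a finite set of *items*. We write $\tau(\mathcal H)$ for the least size of a set of items that meets every member of $\mathcal H$. Deciding whether $\tau(\mathcal H)\le k$ is W[2]-complete with parameter $k$ [7]. The assumption FPT $\ne$ W[2] thus says that this problem cannot be solved in polynomial time multiplied by a computable function of $k$. It is implied by FPT $\ne$ W[1].

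## 3 An overview of the results

### 3.1 The bounds in [9]

Besides the bounds for lassos quoted above, [9] shows that shortest witnesses are NP-hard to approximate within any polynomial. Over a fixed alphabet, they can be approximated in polynomial time within $c^n$ for every $c>1$.

Table 1 of [9] lists the same exponential upper bound for stand-alone strategies in two-player safety, Büchi and co-Büchi games with fixed action sets. The counting argument in Section 6 of that paper does not cover this case, as there are $n^{\Theta(n)}$ Moore automata with $n$ states and two input letters. Theorem 6 below shows that no other argument can establish the entry unless FPT = W[2]. The numbered statements of [9] are not affected.

### 3.2 New results

Table 1 collects our bounds. The main result is Theorem 4.

**Table 1.** Upper bounds hold for fixed alphabets and action sets and for every $\varepsilon>0$; values below $n$ are to be read as $n$. Lower bounds hold for two letters or actions. The number $\gamma\in(0,1)$ is rational, and $o(\cdot)$ is effective.

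| Certificate | Attainable | Not attainable | Assumption |
|---|---|---|---|
| Generalised Büchi lasso | $\varepsilon n^{1+\gamma}$ in time $2^{O((\log N)^{1/\gamma})}$ (Thm. 8) | $O(n^{1+\gamma})$ in time $2^{O((\log N)^b)}$ with $b<1/\gamma$ (Thm. 4) | Almost-ETH |
| Generalised Büchi lasso, polynomial time | $\varepsilon n^2$ (Thm. 8) | $o(n^2/\log n)$ (Cor. 5, from [13]) | FPT $\ne$ W[1] |
| Safety witness, polynomial time | $2^{\varepsilon n}$ ([9]) | $2^{o(n)}$ (Thm. 6) | FPT $\ne$ W[2] |
| Stand-alone safety strategy, polynomial time | $n^{\varepsilon n}$ (Prop. 9) | $n^{o(n)}$ (Thm. 6) | FPT $\ne$ W[2] |

## 4 Accepting lassos in generalised Büchi automata

We first encode hitting sets as lassos over two letters.

**Lemma 2.** *From a hitting set instance $\mathcal H$ with $m\ge2$ items, one can build in polynomial time a generalised Büchi automaton over $\{0,1\}$ of size $O(m+|\mathcal H|)$ whose shortest accepting lasso has size $\tau(\mathcal H)\cdot(\lceil\log m\rceil+1)$.*

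*Proof.* Let $D=\lceil\log m\rceil$. The states are the binary words of length at most $D$, and the empty word is initial. In a state of length less than $D$, reading a letter appends it. From a state of length $D$, called a leaf, both letters lead to the empty word. Identify the items with distinct leaves and let $\mathcal F=\mathcal H$.

A closed walk with $j$ leaf visits has length $j(D+1)$. It is accepting exactly if the visited items form a hitting set. Any sequence of leaves can be visited by a closed walk at the initial state. $\square$

The following reduction is the core of the paper.

**Theorem 3.** *Fix a rational $0<\beta<1$. Given a formula $\psi$ as in Theorem 1 with a sufficiently large number $r$ of clauses, one can compute in time $2^{r^{\beta+o(1)}}$ a number $t=r^{1+o(1)}$ and a hitting set instance $\mathcal H$ with $2^{r^{o(1)}}$ items such that:*

1. *if $\psi$ is satisfiable, then $\tau(\mathcal H)\le t$;*
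2. *if every assignment violates at least $\eta r$ clauses, then $\tau(\mathcal H)>r^{1+\beta}$.*

Intuitively, the intended hitting set describes the low-degree extension of an assignment by one polynomial on each axis-parallel line. A set of size $r^{1+\beta}$ can offer many polynomials per line, and could use different ones for different clauses. To prevent this, a test links every variable it inspects to one small random grid. The values on the grid determine which polynomials can be used. There are so few ways to label the grid that a small sample of clauses refutes all of them.

*Proof.* **Parameters.** Set
$$d=\left\lceil\sqrt{\log(3r)}\right\rceil,\qquad a=2^d,\qquad u=\lceil4\log r\rceil+2,$$
$$c=\left\lceil\frac{(d+1)u^d+2}{\eta}\right\rceil,\qquad K=4c\Delta au^d\lceil r^\beta\rceil.$$
Then $3r\le a^d\le3ra^2$. The numbers $a$, $u^d$ and $c$ are at most $2^{O(\sqrt{\log r}\,\log\log r)}=r^{o(1)}$. Hence $K=r^{\beta+o(1)}$.

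Let $\mathbb F$ be the field with $2a$ elements, and fix $H\subseteq\mathbb F$ with $|H|=a$. Identify the at most $3r$ variables of $\psi$ with distinct points of $H^d$. We read a function $\varphi:\mathbb F^d\to\mathbb F$ as the assignment in which a variable $p$ is true exactly if $\varphi(p)=1$.

**Items.** A *line in direction $j$* is a subset of $\mathbb F^d$ obtained by fixing all coordinates except the $j$-th. There are
$$t=d(2a)^{d-1}=r^{1+o(1)}$$
lines. An item is a line together with a function on it that is a polynomial of degree less than $a$ in the free coordinate. The number of items is $m=t(2a)^a=2^{r^{o(1)}}$.

**Tests.** A *test* consists of sequences $T_1,\dots,T_d\in\mathbb F^u$ and a sequence $C$ of $c$ clauses. Repetitions are allowed, and we also write $T_j$ for the set of entries of $T_j$.

Given $T_1,\dots,T_d$, the *lines of a variable* $p=(p_1,\dots,p_d)$ are the lines
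$$\{p_1\}\times\dots\times\{p_{j-1}\}\times\mathbb F\times\{z_{j+1}\}\times\dots\times\{z_d\},$$
where $1\le j\le d$ and $z_i\in T_i$ for all $i>j$. The line with $j=d$ contains $p$. The *lines of the test* are the lines of the variables that occur in $C$. There are at most $3cdu^d=r^{o(1)}$ of them.

A set $Y$ of items *passes* the test if there is a function $\varphi:\mathbb F^d\to\mathbb F$ such that

- the restriction of $\varphi$ to each line of the test is an item of $Y$, and
- $\varphi$ satisfies every clause in $C$.

**The instance.** For every test, and every set $Y$ of at most $K$ items on its lines that does not pass it, we put into $\mathcal H$ the set
$$Z=\{\text{items on the lines of the test}\}\setminus Y.\tag{1}$$
This set is non-empty, because a single line carries $(2a)^a>K$ items when $r$ is large.

There are $(2a)^{ud}r^c=2^{r^{o(1)}}$ tests, and at most $(m+1)^K=2^{r^{\beta+o(1)}}$ sets $Y$ for each. To decide whether $Y$ passes, try all ways of choosing one item of $Y$ on each line of the test. For each choice, check whether the items agree at common points and satisfy $C$. There are at most $K^{3cdu^d}=2^{r^{o(1)}}$ choices. This gives the claimed running time.

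**Proof of the first claim.** Extend a satisfying assignment to a function $H^d\to\{0,1\}$. Interpolate it by a polynomial $\varphi$ over $\mathbb F$ of degree less than $a$ in each variable. Let $X$ consist of the $t$ restrictions of $\varphi$ to the lines.

Suppose that $X$ misses a set $Z$ of the form (1). Then the restrictions of $\varphi$ to the lines of the test all belong to $Y$. So $Y$ passes the test, contrary to the definition of $\mathcal H$. Hence $X$ is a hitting set.

**Proof of the second claim.** Let $X$ be any set of at most $r^{1+\beta}$ items. Choose a test uniformly at random. We show that each of the following events has probability at most $1/4$.

- $E_1$: For some $j$, two distinct items of $X$ on the same line in direction $j$ agree at all points whose $j$-th coordinate lies in $T_j$.
- $E_2$: The event $E_1$ does not occur, and $X$ passes the test.
- $E_3$: More than $K$ items of $X$ lie on the lines of the test.

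*The event $E_1$.* Two distinct polynomials of degree less than $a$ agree on less than half of $\mathbb F$. Therefore
$$\Pr[E_1]\le|X|^22^{-u}\le r^42^{-u}\le1/4.$$

*The event $E_2$.* Fix $T_1,\dots,T_d$ such that $E_1$ does not occur, and let $G_0=T_1\times\dots\times T_d$. Call a function $\varphi:\mathbb F^d\to\mathbb F$ *admissible for $p$* if its restriction to each line of the variable $p$ is an item of $X$.

We claim that if $\varphi$ and $\varphi'$ are admissible for $p$ and agree on $G_0$, then $\varphi(p)=\varphi'(p)$. Put
$$G_j=\{p_1\}\times\dots\times\{p_j\}\times T_{j+1}\times\dots\times T_d,$$
and suppose that the two functions agree on $G_{j-1}$. On each line of $p$ in direction $j$, their restrictions are items of $X$ that agree wherever the $j$-th coordinate lies in $T_j$. Since $E_1$ does not occur, these restrictions are equal. The lines in question cover $G_j$, so the functions agree on $G_j$. The claim follows by induction, as $G_d=\{p\}$.

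For each $y:G_0\to\mathbb F$, define an assignment $x_y$ as follows. A variable $p$ is true if some function that extends $y$ and is admissible for $p$ takes the value 1 at $p$. There are at most $(2a)^{u^d}$ such assignments. They depend on $X$ and $T_1,\dots,T_d$, but not on $C$.

Suppose that $X$ passes the test by means of $\varphi$, and let $y$ be the restriction of $\varphi$ to $G_0$. By the claim, $x_y$ and $\varphi$ give the same truth value to every variable in $C$. So $x_y$ satisfies all clauses in $C$. A fixed assignment does this with probability at most $(1-\eta)^c$. Conditioned on our choice of $T_1,\dots,T_d$, the probability that $X$ passes is therefore at most
$$(2a)^{u^d}(1-\eta)^c\le2^{(d+1)u^d-\eta c}\le1/4.$$

*The event $E_3$.* Consider a line in direction $j$ with fixed coordinates $z_i$ for $i\ne j$. It is a line of the test only if both of the following hold:

- $C$ contains a variable whose first $j-1$ coordinates are $z_1,\dots,z_{j-1}$;
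- $z_i\in T_i$ for all $i>j$.

These two events are independent. At most $a^{d-j+1}$ variables have the given prefix, and each occurs in at most $\Delta$ clauses. The line thus belongs to the test with probability at most
$$\frac{c\Delta a^{d-j+1}}{r}\left(\frac{u}{2a}\right)^{d-j}\le\frac{c\Delta au^d}{r}.$$
The expected number of items of $X$ on the lines of the test is then at most $c\Delta au^dr^\beta\le K/4$. Markov's inequality gives $\Pr[E_3]\le1/4$.

It follows that some test avoids all three events. Let $Y$ be the set of items of $X$ on its lines. Then $|Y|\le K$, and $Y$ does not pass the test. The corresponding set (1) belongs to $\mathcal H$ and is disjoint from $X$. Hence $X$ is not a hitting set. $\square$

**Theorem 4.** *Let $0<\gamma<1$ and $1\le b<1/\gamma$. Suppose that the size of a shortest accepting lasso in generalised Büchi automata over $\{0,1\}$ can be approximated within some $g(n)=O(n^{1+\gamma})$ in time $2^{O((\log N)^b)}$. Then, for every $\theta>\gamma b$, 3SAT with $s$ clauses can be decided in time $2^{O(s^\theta)}$. In particular, Almost-ETH fails.*

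*Proof.* Choose a rational $\beta$ with $\gamma<\beta<1$ and $\beta b<\theta$. Apply Theorem 1 to the input formula. If $r$ is below a suitable constant, decide $\psi$ directly. Otherwise, apply Theorem 3 and Lemma 2. This gives an automaton with $\log N\le r^{\beta+o(1)}$. Let $m$ be the number of items and put
$$n=t(\lceil\log m\rceil+1)=r^{1+o(1)}.$$

If the formula is satisfiable, there is an accepting lasso of size at most $n$. Otherwise, every accepting lasso has size greater than $r^{1+\beta}$. This exceeds $g(n)\le r^{1+\gamma+o(1)}$ for large $r$. The approximation algorithm therefore decides satisfiability.

The total time is $s^{O(1)}+2^{r^{\beta b+o(1)}}$, which is $2^{O(s^\theta)}$ because $r\le s(\log s)^{O(1)}$. Since $\gamma b<1$, we may take $\theta<1$. $\square$

All automata in this reduction have an accepting lasso, so the difficulty lies only in finding a short one. The theorem also holds for Streett acceptance, which includes generalised Büchi acceptance.

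For $b=1$, Theorem 4 excludes every power of $n$ below the square. In this case, the result of Lin and Zheng gives a finer bound under a different assumption.

**Corollary 5.** *Unless FPT = W[1], the size of a shortest accepting lasso in generalised Büchi automata over $\{0,1\}$ cannot be approximated in polynomial time within any function that is effectively $o(n^2/\log n)$.*

*Proof.* In hitting set terminology, [13, Corollary 1.2] states the following. For some constant $\alpha>0$, it is W[1]-hard to distinguish $\tau(\mathcal H)\le k$ from $\tau(\mathcal H)>\alpha\log m/(k\log\log m)$, where $m$ is the number of items.

Apply Lemma 2, and let $D=\lceil\log m\rceil$ and $n=k(D+1)$. If $g(n)\le n^2/(h(n)\log n)$, then for large $m$,
$$g(n)\le(D+1)\,\frac{2k^2\log m}{h(D)\log\log m}.$$
An approximation within $g$ thus separates the two cases once $h(D)\ge2k^3/\alpha$. In the remaining instances, $m$ is bounded by a computable function of $k$, and we can try all sets of items. $\square$

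## 5 Witnesses and stand-alone strategies

A small certificate behaves periodically. If it has to pass each check many times in a row, one part of it must pass all the checks. This argument is in the spirit of the hardness proof for witnesses in [8].

In a game, the opponent can also supply addresses. An $n$-state strategy can then store about $n\log n$ bits, by the classical bound on automata for Boolean functions (see, e.g., [3]). This accounts for the difference between the two parts of the next theorem.

**Theorem 6.** *Unless FPT = W[2], neither of the following is possible in polynomial time:*

1. *approximating the size of a smallest winning stand-alone strategy in safety games with $A_0=A_1=\{0,1\}$ within a function $g$ such that $\log g(n)$ is effectively $o(n\log n)$;*
2. *approximating the size of a shortest witness in safety automata over $\{0,1\}$ within a function $g$ such that $\log g(n)$ is effectively $o(n)$.*

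*In particular, the first statement covers $g(n)=c^n$ for every constant $c$.*

*Proof.* Let $\mathcal H=\{H_1,\dots,H_e\}$ be a hitting set instance with $m$ items and parameter $k\ge1$. By adding unused items, we may assume that $m=2^D$. We may also assume that $m$ exceeds any given computable function of $k$, as otherwise exhaustive search suffices.

Let $B=2^j$ be the power of two with $kD\le B<2kD$. We read the first $kD$ bits of a string $x=x_0\dots x_{B-1}$ as the names of $k$ items, with repetitions allowed.

**The game.** A play is divided into *blocks*, numbered from 0. Each block consists of $B$ queries, for the addresses $i=0,\dots,B-1$ in this order.

A query takes $j+1$ rounds. In its first $j$ rounds, player 1 must play the bits of $i$, and the actions of player 0 are ignored. In its last round, the action of player 0 is taken as $x_i$, and player 1 must play 0. All other actions of player 1 are undefined. In this way, player 0 names $k$ items in every block.

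For $1\le\ell\le e$, we require that in each of the blocks $\ell m,\dots,(\ell+1)m-1$, one of the named items belongs to $H_\ell$. An action of player 0 that completes a block in violation of this rule is undefined. There are no other restrictions on her actions.

A position stores the block number up to $(e+1)m$, the progress within the block, the bits read so far of the current item, and whether the current requirement has been met. The game has $O(em^2B(j+1))$ positions and can be built in polynomial time.

**A small strategy gives a hitting set.** Consider a winning Moore automaton with at most $m$ states. In the play in which player 1 follows the rules, let $s_i$ be its state at the start of block $i$.

Player 1 plays the same word in every block. So $s_i$ determines both $s_{i+1}$ and the items named in block $i$. The sequence $s_m,s_{m+1},\dots$ is therefore periodic, with period at most $m$. For each $1\le\ell\le e$, the state $s_m$ thus occurs among $s_{\ell m},\dots,s_{(\ell+1)m-1}$. The items named from $s_m$ meet every $H_\ell$, and so $\tau(\mathcal H)\le k$.

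**A hitting set gives a small strategy.** Let $x$ encode a hitting set of size at most $k$, and view it as a function $\{0,1\}^j\to\{0,1\}$. Build a Moore automaton with levels $0,\dots,j$. The states on level $\ell$ are the distinct functions obtained by fixing the first $\ell$ address bits, and reading a bit fixes the next one. A state on level $j$ is a constant. It outputs this constant and returns to level 0 on either input. All other states output 0. This strategy produces $x$ in every block and hence wins.

Level $\ell$ has at most $\min\{2^\ell,2^{2^{j-\ell}}\}$ states. Let $z=\lfloor\log j\rfloor-1$, so that $j/4<2^z\le j/2$. The levels $\ell<j-z$ have fewer than $4B/j$ states in total. Each of the at most $j$ remaining levels has at most $\sqrt B$ states. For large $j$, the automaton thus has at most
$$n=\lfloor5B/j\rfloor$$
states. Moreover, $n\ge\sqrt D$ and $n\log n\le5B<10kD$.

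**The gap.** Suppose that $\log g(n)\le n\log n/h(n)$. By our assumption on $m$, we have $h(n)\ge10k$, and so $g(n)\le2^D=m$. An approximation within $g$ then decides whether $\tau(\mathcal H)\le k$. This proves the first statement.

For the second, omit the address rounds, so that a block is a word of $B$ letters. A hitting set of size at most $k$ gives a witness $x^\omega$ of size $B$. A witness of size at most $m$ is generated by a Moore automaton with one input letter and at most $m$ states, and so yields a hitting set of size at most $k$ as before. Finally, if $\log g(B)\le B/h(B)$ and $h(B)\ge2k$, then $g(B)\le m$. $\square$

## 6 Approximation algorithms that match the lower bounds

The algorithm for lassos treats walks up to some length $\lambda$ by exhaustive search and assembles longer walks recursively.

**Lemma 7.** *Fix $\Sigma$ and an integer $d\ge0$. Suppose we are given a generalised Büchi automaton, integers $a,\lambda\ge1$, states $v,w$, a family $U\subseteq\mathcal F$ and a length $0\le\ell\le a^d\lambda$. In time $|\Sigma|^\lambda(Na\lambda)^{O(1)}$, we can decide whether there is a walk of length exactly $\ell$ from $v$ to $w$. If there is, we can find one that visits at least $\mathrm{opt}/(3\cdot2^da)$ sets of $U$, where $\mathrm{opt}$ is the maximum over all such walks.*

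*Proof.* Let $\rho_0=1$ and $\rho_d=2(\rho_{d-1}+a)$. Then $\rho_d=2^d(1+2a)-2a\le3\cdot2^da$. We achieve $\mathrm{opt}/\rho_d$ by induction on $d$. For $d=0$, try all words of length $\ell$.

For $d\ge1$, put $\rho=\rho_{d-1}$ and write $\ell=\ell_1+\dots+\ell_a$ with $0\le\ell_j\le a^{d-1}\lambda$. We proceed in three steps.

First, for every $j$ and every pair $v',w'$ of states joined by a walk of length $\ell_j$, we compute a *bundle* of $\rho$ such walks. They are obtained by $\rho$ recursive calls, each for the sets of $U$ that the bundle does not yet visit. Let $b_j(v',w')$ be the number of sets of $U$ that the whole bundle visits, and let $o$ be the maximum for a single such walk. Each call adds at least $(o-b_j(v',w'))/\rho$ sets. Summing over the calls gives $b_j(v',w')\ge o/2$.

Second, we use dynamic programming to find states $v=v_0,v_1,\dots,v_a=w$ for which all the bundles exist and $\sum_jb_j(v_{j-1},v_j)$ is largest. Such states exist exactly if the required walk does. Comparing with the division points of an optimal walk shows that the sum is at least $\mathrm{opt}/2$.

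Third, we go through these $a$ bundles in order, and choose from each a walk that visits the most sets of $U$ not visited by the earlier choices. Let $z$ be the number of sets of $U$ visited by the concatenation. The $j$-th choice adds at least $(b_j(v_{j-1},v_j)-z)/\rho$ sets. Hence $\rho z\ge\mathrm{opt}/2-az$, which gives $z\ge\mathrm{opt}/\rho_d$.

Each call makes at most $aN^2\rho$ recursive calls, and the depth $d$ is constant. This gives the time bound. $\square$

**Theorem 8.** *Fix $\Sigma$, a rational $0<\gamma\le1$ and $\varepsilon>0$. Given a generalised Büchi automaton of size $N$ and a number $n$, one can in time $2^{O((\log N)^{1/\gamma})}$ either construct an accepting lasso of size at most $\max\{n,\varepsilon n^{1+\gamma}\}$ or correctly report that there is none of size at most $n$. For $\gamma=1$, the running time is polynomial.*

*Proof.* If there is an accepting lasso, then there is one of size at most $|Q|(|\mathcal F|+2)\le N^2$. We may therefore assume that $n\le N^2$. Put
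$$L=\lceil\log N\rceil,\qquad d=\lceil1/\gamma\rceil,\qquad\lambda=\lceil CL^{1/\gamma}\rceil,$$
where $C$ is an integer constant chosen below. If $n\le\lambda$, try all lassos of size at most $n$.

Otherwise, let $a=\lceil(n/\lambda)^{1/d}\rceil$ and $\rho=3\cdot2^da$. Then $n\le a^d\lambda$ and $a\le2(n/\lambda)^\gamma$. Consider every state $q$ at distance at most $n$ from $q_0$, and every $1\le\ell\le n$ for which there is a closed walk of length $\ell$ at $q$. Apply Lemma 7 a total of $\rho L$ times with $v=w=q$, each time for the acceptance sets that have not yet been visited. Concatenate the resulting closed walks and prepend a shortest path from $q_0$ to $q$. Return this lasso if it is accepting. If no choice succeeds, report that there is no accepting lasso of size at most $n$.

Suppose that an accepting lasso of size at most $n$ exists, and that its closed walk starts at $q$ and has length $\ell$. For this choice, every call visits at least a fraction $1/\rho$ of the remaining sets. In the end, at most
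$$|\mathcal F|(1-1/\rho)^{\rho L}\le Ne^{-L}<1$$
sets remain, so the algorithm succeeds.

Every lasso constructed in this way has size at most
$$n+n\rho L\le12\cdot2^d\,n\,(n/\lambda)^\gamma L\le12\cdot2^d\,C^{-\gamma}\,n^{1+\gamma}.$$
For a sufficiently large $C$, this is at most $\varepsilon n^{1+\gamma}$. The running time is $|\Sigma|^\lambda(N\lambda)^{O(1)}=2^{O((\log N)^{1/\gamma})}$. $\square$

For stand-alone strategies, the scheme of [9] applies once the number of Moore automata is taken into account.

**Proposition 9.** *For fixed action sets and every $\varepsilon>0$, the size of a smallest winning stand-alone strategy in safety, Büchi and co-Büchi games can be approximated within $\max\{n,n^{\varepsilon n}\}$ in polynomial time.*

*Proof.* We may assume that $\varepsilon$ is rational. Let $N$ be the size of the game. Solve the game, and reject if player 0 loses. Otherwise, compute a positional winning strategy. By tracking the current position, it yields a Moore automaton with at most $N$ states. If $N\le n^{\varepsilon n}$, return this automaton.

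In the remaining case, $n^n<N^{1/\varepsilon}$. Fixing the names of the states and the initial state, there are at most $n|A_0|^nn^{|A_1|n}=N^{O(1)}$ Moore automata with at most $n$ states. Each can be checked in polynomial time by forming its product with the game [9, Section 4]. $\square$

## 7 Conclusion

For generalised Büchi lassos over a fixed alphabet, both bounds of [9] can be improved. The exponential guarantee can be replaced by a quadratic one, and under Almost-ETH no smaller power is attainable in polynomial time. Under the same assumption, $1/\gamma$ is the least exponent $b$ for which time $2^{O((\log N)^b)}$ suffices for quality $n^{1+\gamma}$, for every rational $0<\gamma<1$. In polynomial time, a factor of $\log n$ separates Theorem 8 from Corollary 5.

For witnesses and stand-alone strategies in the safety case, exhaustive search over the very small certificates gives the best possible quality unless FPT = W[2]. That quality is $2^{\Theta(n)}$ for witnesses and $n^{\Theta(n)}$ for stand-alone strategies.
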